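# On the Exact Cost of Overspecifying the Embedding Dimension in Low-rank Network Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spectral embeddings of networks are often computed in more dimensions than the underlying model has. Taing and Levin bounded the resulting error by showing that the non-signal eigenvectors of a rank-$r$ signal-plus-noise matrix have entries of order at most $r^2(\log n)^{4+6\gamma}/\sqrt n$, where $\gamma$ measures coherence. They assume polylogarithmic rank, incoherent signal eigenvectors and large eigengaps. We prove sharp bounds under weaker assumptions. For sub-Gaussian noise of common variance $\sigma^2$, the entries are $O(\sqrt{\log n/n})$ for rank up to $cn$. No incoherence or eigengap is needed, provided that the signal eigenvalues avoid the detection threshold. Under a mild incoherence condition, and also for sparse or heavy-tailed noise, any $k$ consecutive non-signal eigenvectors have squared row norms at most $((1+\varepsilon)k+C\log n)/n$. Hence $k$ extra dimensions add $O(\sqrt{\sigma(k+\log n)}\,n^{-1/4})$ to the estimation error. We give matching lower bounds, and for $\log n\ll k\ll n$ we identify the error as $(1+o(1))\sqrt{2\sigma k}\,n^{-1/4}$.

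## 1 Introduction

Many statistical models for networks attach a latent vector to each vertex and let these vectors determine the expected edge weights. The random dot product graph (RDPG; Young and Scheinerman, 2007) is a standard example. Its latent positions are usually estimated by the adjacency spectral embedding (ASE; Sussman et al., 2012), which is well understood when the embedding dimension equals the rank of the model (Athreya et al., 2018).

That rank is seldom known. If the dimension is chosen too large, the embedding picks up eigenvectors from the edge of the noise spectrum, to which eigengap-based perturbation theory does not apply. Taing and Levin (2026) showed that these eigenvectors are delocalized, extending the rank-one analysis of Erdős et al. (2013), and deduced that the ASE remains consistent. They suggested that their eigengap conditions could be relaxed, and that rank $r\ll n^{1/4}$ might be reached at a polynomial cost. They gave no lower bound for the overspecified case.

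Random matrix theory offers sharper tools in special cases. For Wigner matrices with no signal, entries of order $\sqrt{\log n/n}$ were obtained in the bulk by Vu and Wang (2015) and throughout the spectrum by Benigni and Lopatto (2022). Henheik and Knowles (2026) reach this order, in every fixed direction, for bulk eigenvectors of Erdős–Rényi graphs of degree at least $C\log^2n$, leaving the edge open. For dense noise and a general expectation, He et al. (2018) prove local laws that lose a factor $n^{\varepsilon}$. Cipolloni et al. (2026) prove local laws uniform in the expectation, again for dense noise.

In the present work we obtain the optimal order up to the spectral edge, allowing signals of large rank and arbitrary norm together with sparse noise. We also bound $k$ eigenvectors jointly. Adding up optimal bounds for single eigenvectors gives $k\log n/n$, whereas the correct order is $(k+\log n)/n$. This improvement is what determines the exact cost of overspecification.

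### 1.1 Notation

We write $\|Z\|$, $\|Z\|_F$, $\|Z\|_{2,\infty}$ and $\|Z\|_{\max}$ for the spectral norm, the Frobenius norm, the largest row norm and the largest absolute entry of $Z$. The submatrix $Z_{\mathcal I}$ consists of the columns indexed by $\mathcal I$. Eigenvalues are listed in nonincreasing order. The standard basis vectors are $e_j$, and $\mathbb O_d$ is the orthogonal group. Constants $c,C>0$ may change from line to line.

## 2 Setup and Modeling

We observe a real symmetric $n\times n$ matrix
$$A=P+E,$$
where $P$ is deterministic of rank $r$ and $E$ is noise. The columns of $U\in\mathbb R^{n\times r}$ form an orthonormal basis of the range of $P$. Write $A=\hat U\hat S\hat U^\top$, with eigenvalues $\hat s_\alpha$ and orthonormal eigenvectors $\hat u_\alpha$. If $P$ has $r_+$ positive and $r_-$ negative eigenvalues, the *non-signal* indices are
$$\mathcal N=\{r_++1,\dots,n-r_-\}.$$
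Weyl's inequality gives $|\hat s_\alpha|\le\|E\|$ for $\alpha\in\mathcal N$.

In the weighted RDPG, $P=\rho_nXX^\top$, where the rows of $X\in\mathbb R^{n\times r}$ are the latent positions. We condition on $X$ throughout, and write $s_1\ge\dots\ge s_r>0$ for the nonzero eigenvalues of this $P$.

**Definition 1 (Adjacency Spectral Embedding).** The ASE in dimension $d$ is $\hat X_{1:d}=\hat U_{1:d}\operatorname{diag}(|\hat s_1|,\dots,|\hat s_d|)^{1/2}$.

### 2.1 Model Misspecification

With $k\ge0$ extra dimensions, the estimation error is
$$\operatorname{err}_k=\min_{W\in\mathbb O_{r+k}}\big\|\hat X_{1:r+k}W-\rho_n^{1/2}[X\ \ 0]\big\|_{2,\infty}.$$
Thus $\operatorname{err}_0$ is the error under the correct dimension. The following is the result that we improve.

**Theorem 2.1 (Taing and Levin, 2026, first arXiv version, Theorems 3.1 and 3.2).** *Suppose that:*

- *$r$ is at most polylogarithmic, and the signal eigenvectors have entries $O((\log n)^\gamma/\sqrt n)$;*
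- *the nonzero eigenvalues of $P$ and the gaps between them are of order $\rho_nn\gg\sqrt n$;*
- *the noise entries are independent up to symmetry and centered, with variance $\sigma^2$ and $\mathbb E|E_{ij}|^p\le C^pq^{1-p/2}$ for all $p>2$, where $n^{-1/2}\log^6n\le q\le1$.*

*Then with high probability,*
$$\max_{\alpha>r}\|\hat u_\alpha\|_\infty\lesssim\frac{r^2(\log n)^{4+6\gamma}}{\sqrt n},\qquad \operatorname{err}_k\lesssim\operatorname{err}_0+\frac{\sqrt{\sigma^2k}\,r^2(\log n)^{5+6\gamma}}{n^{1/4}}.$$

Our assumptions involve a fixed $\delta\in(0,1)$, a small constant $c_0$ and a truncation level $\tau$. Both $\sigma$ and $\tau$ may depend on $n$.

- **(B1) Noise.** The entries $E_{ij}$, $i\le j$, are independent and centered. Their variance is $\sigma^2>0$ off the diagonal and at most $2\sigma^2$ on it.
- **(B2) Signal.** The rank obeys $r\le c_0n$, and each eigenvalue $s$ of $P$ obeys $\big||s|/(\sigma\sqrt n)-1\big|\ge\delta$.
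- **(B3) Truncation level.** $2\le\tau\le c_0\sqrt n/\log n$.

Tails and coherence enter through the two quantities
$$\pi_n=\frac{2}{\sigma^2\tau^2}\sum_{i\le j}\mathbb E\big[E_{ij}^2\,\mathbf 1\{|E_{ij}|>\sigma\tau\}\big],\qquad \theta=\|U\|_{2,\infty}^2\,(\tau^2+\log n).$$

**Remark 1.** If the $E_{ij}/\sigma$ are uniformly sub-Gaussian, then $\tau=C\sqrt{\log n}$ makes $\pi_n$ smaller than any prescribed power of $1/n$. If they have bounded moments of some order $p>4$, then $\tau=n^{2/p}\log n$ gives $\pi_n\to0$. For centered Bernoulli$(q)$ noise with $q\le1/2$, take $\tau\asymp q^{-1/2}$ and $\pi_n=0$. Then (B3) asks for $nq\ge C\log^2n$.

Assumption (B2) allows repeated, negative and arbitrarily large eigenvalues. It excludes only eigenvalues near the detection threshold $\pm\sigma\sqrt n$. For a coherent spike at that threshold, eigenvector entries of order $n^{-1/6}$ are known to occur under complex Gaussian noise (Bao and Wang, 2022).

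**Remark 2.** For fixed $\sigma$, the hypotheses of Theorem 2.1 imply (B1)–(B3) with $\pi_n=0$ and $\theta\to0$. Indeed, letting $p\to\infty$ gives $|E_{ij}|\le Cq^{-1/2}$, so we may take $\tau\asymp q^{-1/2}$, while $\|U\|_{2,\infty}^2\lesssim r(\log n)^{2\gamma}/n$. The conference version of that theorem allows $q\ge n^{-1}\log^6n$. Assumptions (B1)–(B3) still hold there, with $\theta\lesssim r(\log n)^{2\gamma-6}$.

## 3 Theoretical Results

Our main result controls every block of consecutive non-signal eigenvectors. It is proved in Appendix C.

**Theorem 3.1 (Delocalization).** *Fix $\delta,\varepsilon\in(0,1)$ and $D>0$. There are $c_0,C,n_0>0$, depending only on these three numbers, such that the following holds under (B1)–(B3) for $n\ge n_0$. With probability at least $1-n^{-D}-\pi_n$, every set $\mathcal I\subset\mathcal N$ of consecutive indices satisfies*
$$\|\hat U_{\mathcal I}\|_{2,\infty}^2\le\frac{(1+\varepsilon+C\theta)\,|\mathcal I|+C\log n}{n}.\tag{1}$$
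*In particular,*
$$\max_{\alpha\in\mathcal N}\|\hat u_\alpha\|_\infty\le C\,\frac{\sqrt{\log n}+\tau\|U\|_{2,\infty}}{\sqrt n}.\tag{2}$$

Under the hypotheses of Theorem 2.1, the factor $r^2(\log n)^{4+6\gamma}$ thus becomes $\sqrt{\log n}$. Since $\|U\|_{2,\infty}\le1$ always, (2) gives this same order for sub-Gaussian noise and *every* signal obeying (B2). The coefficient $1$ in (1) cannot be lowered, because the squared row norms of $\hat U_{\mathcal I}$ have average $|\mathcal I|/n$.

The proof has three parts.

1. We follow the resolvent along random characteristics while the noise is built up as a martingale. This method is due to von Soosten and Warzel (2019), and Henheik and Knowles (2026) use a jump process with deterministic characteristics for sparse graphs. We embed each bounded entry in a martingale whose predictable quadratic variation is exactly linear in time. We also measure imaginary parts on a relative scale, which carries the estimate to the edge.
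2. The resulting bound on the signal terms feeds into a Schur complement argument in the style of Erdős et al. (2013) and He et al. (2019).
3. We differentiate a leave-one-out identity in the spectral parameter. This gives a spectral filter with faster decay than the Poisson kernel and makes $\log n$ additive in (1).

The consequence for the ASE follows. The remaining results of this section are proved in Appendix A.

**Theorem 3.2 (Estimation Bound).** *In the setting of Theorem 3.1, let $P=\rho_nXX^\top$. With probability at least $1-n^{-D}-\pi_n$, for all $1\le k\le n-r$,*
$$\operatorname{err}_k\le\operatorname{err}_0+\frac{\sqrt{\sigma\,[(2+\varepsilon+C\theta)k+C\log n]}}{n^{1/4}}.$$

### 3.1 Sharpness of the Rate

The term in $k$ is necessary for every noise distribution that we allow. The term in $\log n$ is necessary already for Gaussian noise.

**Theorem 3.3 (Lower Bounds).** *Let $P=\rho_nXX^\top$, and assume (B1) and (B3) with $\pi_n\to0$. Let $k\ge1$ and $r+k\le n/3$. The following hold with probability tending to one.*

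*(a) $\operatorname{err}_k\ge c\sqrt{\sigma k}\,n^{-1/4}$. If $r+k=o(n)$, then $c$ may be any constant below $\sqrt2$.*

*(b) Suppose that $E$ is Gaussian with diagonal variance $2\sigma^2$, that $r\le\sqrt n$, and that $s_r\ge\sigma\sqrt n\log n$. Then*
$$\operatorname{err}_k\ge c\sqrt{\sigma(k+\log n)}\,n^{-1/4}\qquad\text{and}\qquad\|\hat u_{r+1}\|_\infty\ge c\sqrt{\log n/n}.$$

**Corollary 3.4.** *Let $P=\rho_nXX^\top$ and fix $\sigma$. Assume (B1)–(B3) with $\tau=o(\sqrt n/\log n)$, $\pi_n\to0$ and $\theta\to0$. Suppose that $\operatorname{err}_0=O_{\mathbb P}(n^{-1/4}\sqrt{\log n})$. If $\log n\ll k\ll n$, then*
$$\operatorname{err}_k=(1+o_{\mathbb P}(1))\,\frac{\sqrt{2\sigma k}}{n^{1/4}}.$$
*For $k\le n/4$, $\operatorname{err}_k\to0$ in probability if and only if $k=o(\sqrt n)$.*

## 4 Discussion

In the setting of Corollary 3.4, the leading cost of extra dimensions depends only on their number, the network size and the noise variance. The rank, the eigengaps and the shape of the noise distribution play no part. The form $\sqrt{k+\log n}$ is also consistent with the simulations of Taing and Levin (2026), where the error grew somewhat more slowly than $\sqrt k$.

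Three limitations remain. Like Theorem 2.1, our results require a common off-diagonal variance, so they do not address Taing and Levin's conjecture on heterogeneous variances. We do not claim that the dependence on $\theta$ is optimal when $\theta$ is large. Finally, for $k\ll\log n$ we prove the matching lower bound only under Gaussian noise.

## Appendix A. Bounds on Estimation Error

**Proof of Theorem 3.2.** Extend the optimal rotation for $\operatorname{err}_0$ by an identity block. As in Lemma 2.1 of Taing and Levin (2026), this gives
$$\operatorname{err}_k\le\operatorname{err}_0+\|E\|^{1/2}\|\hat U_{r+1:r+k}\|_{2,\infty}.$$
By Lemma B.1 we may truncate $E$, at a cost of $\pi_n$ in probability. For the truncated matrix, Lemma B.3(a) gives $\|E\|\le(2+\varepsilon/4)\sigma\sqrt n$, and Appendix C gives (1) with $\varepsilon/4$ and $D+1$ in place of $\varepsilon$ and $D$. Multiplying these bounds proves the claim. ∎

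**Proof of Theorem 3.3.** Rescale so that $\sigma\sqrt n=1$.

(a) Let $W_2$ consist of the last $k$ columns of an optimal $W$. Then
$$n\operatorname{err}_k^2\ge\|\hat X_{1:r+k}W_2\|_F^2\ge k\min_{\alpha\le r+k}|\hat s_\alpha|.$$
Since $P\succeq0$, we have $\hat s_{r+k}\ge\lambda_{r+k}(E)$. After truncation the entries of $E$ are uniformly $o(1)$, so the semicircle law holds (Bai and Silverstein, 2010, Theorem 2.9). Hence $\lambda_{r+k}(E)\ge c$ with probability tending to one. If $r+k=o(n)$, then $\lambda_{r+k}(E)\ge2-o_{\mathbb P}(1)$.

(b) By (a) we may assume $k\le\log n$. With probability tending to one, $\|E\|\le3$, $\hat s_{r+k}\ge3/2$ and $\hat s_r\ge(\log n)/2$. Both claims follow once we show that
$$\|\hat X_{1:r+k}w\|_\infty>\tfrac1{10}\sqrt{\log n/n}\quad\text{for all unit vectors }w.$$

Suppose that $v=\hat X_{1:r+k}w$ violates this. Split $v=v_1+v_2$ according to the first $r$ and the last $k$ columns. Since $\|v\|^2\le(\log n)/100$, the first $r$ coordinates of $w$ have squared norm at most $1/50$. Thus $\|v_2\|\ge1$.

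Let $Q=I-UU^\top$. The eigenvalue equation shows that $\|Q\hat U_{1:r}\|$ and $\|U^\top\hat U_{r+1:r+k}\|$ are at most $6/\log n$. Hence $\|Qv-v_2\|=o(1)$, and $\|Qv\|\ge1/2$.

The law of $A$ is invariant under rotations that fix the range of $U$ pointwise. We may therefore couple the range of $Q\hat U_{1:r+k}$ to lie inside the range of $QZ$, where $Z$ is $n\times(r+k)$ with independent $N(0,1/n)$ entries. All singular values of $Z$ and $QZ$ are $1+o_{\mathbb P}(1)$. So $v=Ua+Zy$, with $\|a\|\le\log n$ and $1/3\le\|y\|\le\log n$.

This set of pairs $(a,y)$ has a $1/n$-net of size at most $\exp(C\sqrt n\log n)$. Some point of the net must satisfy $\|Ua+Zy\|_\infty\le\frac15\sqrt{\log n/n}$. At a fixed point of the net, the coordinates are independent Gaussians of variance at least $1/(9n)$. The event therefore has probability at most
$$\mathbb P\big(|N(0,1)|\le0.6\sqrt{\log n}\big)^n\le\exp(-n^{3/4}).$$
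A union bound finishes the proof. ∎

**Proof of Corollary 3.4.** We have $r\le n\|U\|_{2,\infty}^2=o(n)$, so Theorem 3.2 applies for every fixed $\varepsilon$. Combine it with Theorem 3.3(a). ∎

## Appendix B. Basic Results from Probability

**Lemma B.1 (Truncation).** *Under (B1) and (B3), $E$ agrees with probability at least $1-\pi_n$ with a matrix that satisfies (B1) and has entries bounded by $2\sigma\tau$.*

*Proof.* Let $\xi=E_{ij}/\sigma$ and $p=\tau^{-2}\mathbb E[\xi^2\mathbf 1\{|\xi|>\tau\}]\le1/2$. If $p=0$, leave $\xi$ unchanged. Otherwise let $\mathcal A$ be the union of $\{|\xi|>\tau\}$ and an independent event of probability $p$. Then $p\le\mathbb P(\mathcal A)\le2p$ and $\mathbb E[\xi^2\mid\mathcal A]\le\tau^2+2\le2\tau^2$.

On $\mathcal A$, replace $\xi$ by $\mu\pm s$ with an independent fair sign, where $\mu$ and $s^2$ are the mean and variance of $\xi$ given $\mathcal A$. This preserves the first two moments, and $|\mu|+s\le2\tau$. Do this independently for each entry. ∎

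**Lemma B.2 (Martingale Embedding).** *Let $\xi$ be centered, with variance $v$ and $|\xi|\le b$. There is a càdlàg martingale $(\xi_t)_{0\le t\le1}$ with values in $[-b,b]$ such that $\xi_0=0$, $\xi_1$ has the law of $\xi$, and the predictable quadratic variation is $\langle\xi\rangle_t=vt$.*

*Proof.* Assume $v>0$. Realize $\xi$ as a function of a Brownian motion at time $1$, and let $(\mathcal F_s)$ be the augmented Brownian filtration. The processes $\mu_s=\mathbb E[\xi\mid\mathcal F_s]$ and $V_s=\operatorname{Var}(\xi\mid\mathcal F_s)$ are continuous, with $V_0=v$ and $V_1=0$. Put
$$T_t=\inf\{s:V_s<(1-t)v\}\quad(t<1),\qquad T_1=1.$$
These stopping times are nondecreasing and right-continuous in $t$, and $V_{T_t}=(1-t)v$. By optional sampling, both $\xi_t=\mu_{T_t}$ and
$$\xi_t^2-vt=\mathbb E[\xi^2\mid\mathcal F_{T_t}]-v$$
are martingales. Taking expectations at $t=0$ gives $\xi_0=0$. ∎

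We also use four known inequalities.

**Lemma B.3 (Concentration).** *Let $H$ satisfy (B1) with variance $1/n$ in place of $\sigma^2$, and let its entries be bounded by $b$. Let $h$ be its $i$th column with the $i$th entry set to zero. Let $t\ge1$ and $a\in(0,1]$.*

*(a) For large $n$, $\mathbb P(\|H\|>2+a)\le n\exp(-c_a/b^2)$.*

*(b) For any fixed complex matrix $Q$ with $n$ columns, with probability at least $1-e^{-t}$,*
$$\|Qh\|\le(1+a)\frac{\|Q\|_F}{\sqrt n}+C\sqrt{\frac tn}\,\|Q\|+\frac{Cbt}{a}\max_j\|Qe_j\|.$$

*(c) For any fixed complex symmetric $Q$ with $Q_{ii}=0$, with probability at least $1-Ce^{-t}$,*
$$\Big|h^\top Qh-\frac{\operatorname{Tr}Q}n\Big|\le C\Big(\frac{\sqrt t\,\|Q\|_F+t\|Q\|}n+\frac{t^{3/2}b\|Q\|_{2,\infty}}{\sqrt n}+(t^2b^2+\sqrt t\,b)\|Q\|_{\max}\Big).$$

*(d) If a real martingale $N$ starts at zero, has jumps bounded by $J$ and satisfies $\langle N\rangle_1\le V$, then*
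$$\mathbb P\Big(\sup_{s\le1}|N_s|\ge\lambda\Big)\le2\exp\Big(-\frac{\lambda^2}{2V+2\lambda J}\Big).$$

Part (a) follows from the tail bound for bounded entries in Latała et al. (2018, Section 4). Part (b) is Massart (2000, Theorem 4), applied to $\sup_{\|u\|=1}\sum_jh_j\operatorname{Re}(u^*Qe_j)$, whose mean is at most $\|Q\|_F/\sqrt n$. In (c), the diagonal part is Bernstein's inequality. The off-diagonal part is the exponential inequality of Giné et al. (2000, Section 3), with decoupling from de la Peña and Montgomery-Smith (1995). Part (d) is Freedman's inequality in continuous time (van de Geer, 1995, Lemma 2.1).

## Appendix C. Delocalization Results

Set
$$L=\frac P{\sigma\sqrt n},\qquad H=\frac E{\sigma\sqrt n},\qquad B=L+H,\qquad\nu=\|U\|_{2,\infty}.$$
By Lemma B.1 we may assume $|H_{ij}|\le b:=2\tau/\sqrt n$, so that $b\log n\le2c_0$. Write $\lambda_\alpha$ for the eigenvalues of $B$. For $z=x+\mathrm i\eta$ with $\eta>0$, let
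$$G(z)=(B-z)^{-1},\qquad g(z)=n^{-1}\operatorname{Tr}G(z).$$
We often use the Ward identity $\operatorname{Im}G=\eta\,G^*G$.

Until the final paragraph, constants $C$ depend only on $\delta$ and $D$, and $n$ is large. *High probability* means probability $1-O(n^{-D-1})$. Each use of Lemma B.3 is arranged to fail with probability $O(n^{-D-30})$, which accommodates all the union bounds below.

### C.1 Main Estimates

Use Lemma B.2 independently for each pair $p=\{i,j\}$, including $i=j$. This gives a symmetric matrix martingale $H_t$ with $H_0=0$ and $H_1=H$. Its entry at $p$ has predictable quadratic variation $\sigma_p^2t$, where $\sigma_p^2=\mathbb EH_{ij}^2$. Each entry is continuous in $L^2$ and so has no fixed jump time. By independence, distinct entries almost surely never jump together.

Let $G_t(z)=(L+H_t-z)^{-1}$ and $g_t=n^{-1}\operatorname{Tr}G_t$. The *characteristic* started at $w$ is the solution of
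$$\dot z_t=-g_t(z_t),\qquad z_0=w.\tag{3}$$
Its imaginary part $\eta_t$ is decreasing.

For a large constant $K$ to be chosen, put
$$\kappa=\frac{\delta^2}{200},\qquad\varepsilon_0=\frac\kappa{24},\qquad\omega=K\Big(b^2+\frac{\log n}n\Big).$$
Note that $\omega\to0$. Our starting points and test vectors are
$$\mathcal W=\{w:\operatorname{Im}w>0,\ |w|\le6,\ \operatorname{dist}(w,\operatorname{spec}L)\ge\kappa\},\qquad\mathcal V=\{e_j,\ Le_j/\nu:\ j\le n\}.$$
The vectors $Le_j/\nu$ are omitted if $L=0$.

For $w\in\mathcal W$, let $M=(L-w)^{-1}$. Since $ML=I+wM$ and $Le_j=LUU^\top e_j$, we have
$$\|My\|\le C\qquad(y\in\mathcal V),\tag{4}$$
however large $\|L\|$ may be. With $\beta=\operatorname{Im}w$, we measure complex numbers by
$$|F|_\beta=|\operatorname{Re}F|+|\operatorname{Im}F|/\beta.$$

**Lemma C.1.** *Let $K$ be large enough and $c_0$ small enough. Fix $w\in\mathcal W$ with $\beta^2>\omega$. Let $T$ be the first time at which $\beta\eta_t=\omega$, or $T=1$ if there is no such time. With probability $1-O(n^{-D-25})$,*
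$$|v^\top(G_t(z_t)-M)y|_\beta\le\varepsilon_0\qquad\text{for all }t\le T\text{ and }v,y\in\mathcal V.\tag{5}$$

*Proof.* Let $T'$ be the smaller of $T$ and the infimum of the times at which the inequality in (5) fails. For $t<T'$, abbreviate $G=G_t(z_t)$ and $\eta=\eta_t$. By (4) and the Ward identity,
$$\|Gy\|_\infty\le C,\qquad\eta\|Gy\|^2\le\beta\|My\|^2+\varepsilon_0\beta\le C\beta\qquad(y\in\mathcal V).\tag{6}$$
These bounds also hold for the left limit at $T'$. The constants $C$ in this proof do not depend on $K$.

At least half the eigenvalues of $L$ vanish, so $n^{-1}\operatorname{Im}\operatorname{Tr}M\ge\beta/72$. Hence $-\dot\eta_t\ge\beta/100$ before $T'$. Changing variables, and using Cauchy–Schwarz for the middle bound, we get
$$\int_0^{T'}\frac{dt}{\eta_t^2}\le\frac C\omega,\qquad\int_0^{T'}\frac{dt}{\eta_t}\le\frac C{\sqrt\omega},\qquad\int_0^{T'}\frac{\beta\,dt}{\eta_t}\le C\log n.\tag{7}$$

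*Derivatives in one entry.* For $p=\{i,j\}$, let $\Delta_p$ have ones in positions $(i,j)$ and $(j,i)$ and zeros elsewhere. Let $\widetilde G$ be the resolvent obtained by moving that entry of $H_t$ to any other value in $[-b,b]$. Then $\widetilde G=G-uG\Delta_p\widetilde G$ with $|u|\le2b$. Since $b$ is small, (6) gives, for $y\in\mathcal V$,
$$|(\widetilde Gy)_i|+|(\widetilde Gy)_j|\le2\big(|(Gy)_i|+|(Gy)_j|\big),\qquad\eta\|\widetilde Gy\|^2\le C\beta.$$
The Ward identity then yields $|\operatorname{Im}(\widetilde Gy)_l|\le C\beta$ for every $l$.

Fix $v,y\in\mathcal V$. Put $F=v^\top Gy$ and $a_l=|(Gv)_l|+|(Gy)_l|$, so that
$$a_l\le C,\qquad\sum_la_l^2\le C\beta/\eta.$$
Write $\partial_p$ for the derivative in the entry $p$, and $\sup$ for the supremum over its values in $[-b,b]$.

Each of the first three derivatives of $F$ is a sum of boundedly many products. In each product, the two outer factors are coordinates $i$ or $j$ of $\widetilde Gv$ and $\widetilde Gy$, and are $O(a_i+a_j)$. The inner factors are entries of $\widetilde G$ with indices in $\{i,j\}$, and are $O(1)$. Every factor has imaginary part $O(\beta)$. Therefore
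$$\sup|\partial_p^3F|\le C(a_i+a_j)^2,\qquad\sup|\partial_pF|_\beta+\sup|\partial_p^2F|_\beta\le C(a_i+a_j).\tag{8}$$
At the current value of the entry, $|\partial_pF|\le2a_ia_j$. Integrating the bound on the second derivative gives
$$\sup|\partial_pF|_\beta\le Ca_ia_j/\beta+Cb(a_i+a_j).\tag{9}$$

*The drift.* Apply Itô's formula and compensate the jumps. Each jump changes one entry by at most $2b$. For the entry $p$, the continuous quadratic variation and the compensator of the squared jumps add up to $\sigma_p^2t$. Taylor's theorem thus gives $F_t-F_0=N_t+\int_0^td_s\,ds$ for $t\le T'$, where $N$ is a martingale with the same jumps as $F$, and
$$d_t=-g_t(z_t)\,v^\top G^2y+\sum_p\sigma_p^2\,v^\top G\Delta_pG\Delta_pGy+O\Big(\frac bn\sum_p\sup|\partial_p^3F|\Big).$$
A direct computation shows that
$$\sum_p\sigma_p^2\Delta_pG\Delta_p=g_t(z_t)I+\frac Gn+\operatorname{diag}\Big(\big(\mathbb EH_{ii}^2-\tfrac2n\big)G_{ii}\Big).$$
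The first term here cancels the first term of $d_t$. The other two have total norm at most $3/(n\eta)$. By (6) and (8),
$$|d_t|\le C\beta\Big(\frac1{n\eta^2}+\frac b\eta\Big).$$
Since $|d_t|_\beta\le C|d_t|/\beta$, (7) gives
$$\int_0^{T'}|d_t|_\beta\,dt\le C\Big(\frac1{n\omega}+\frac b{\sqrt\omega}\Big)\le\frac C{\sqrt K}.$$

*The martingale.* By (8), the jumps of $\operatorname{Re}N$ and $\operatorname{Im}N/\beta$ are at most $Cb\le Cc_0/\log n$. By (9) and (7), their predictable quadratic variations at $T'$ are at most
$$\int_0^{T'}\sum_p\sigma_p^2\sup|\partial_pF|_\beta^2\,dt\le C\int_0^{T'}\Big(\frac1{n\eta_t^2}+\frac{b^2\beta}{\eta_t}\Big)dt\le\frac{C(K^{-1}+c_0^2)}{\log n}.$$
Take $K$ large and $c_0$ small. Lemma B.3(d) and a union bound over $v,y$ give $\sup_{t\le T'}|F_t-F_0|_\beta\le\varepsilon_0/2$ with the required probability. Right-continuity then forces $T'=T$. ∎

We now fix $K$ and show that the characteristics reach the spectral parameters that we need.

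**Lemma C.2.** *With high probability, for every real $x$ with $|x|\le2+\delta^2/4$ there is $\eta_x\in(0,1)$ such that, for all $y\in\mathcal V$ and with $G=G(x+\mathrm i\eta)$,*
$$\|Gy\|_\infty+\eta\|Gy\|^2\le C\quad(\eta_x\le\eta\le1),\qquad\eta^2\|Gy\|^2\le C\omega\quad(0<\eta\le\eta_x).\tag{10}$$
*In particular,*
$$(y^\top\hat u_\alpha)^2\le C\omega\qquad\text{whenever }y\in\mathcal V\text{ and }|\lambda_\alpha|\le2+\delta^2/4.\tag{11}$$

*Proof.* Work on the event that Lemma C.1 holds at every point of a fixed $n^{-10}$-net of $\{w\in\mathcal W:(\operatorname{Im}w)^2\ge2\omega\}$. The net has $O(n^{20})$ points.

Given $z=x+\mathrm i\eta$, solve (3) backward from $z_1=z$. The imaginary part increases in this direction, so the solution exists on $[0,1]$, and $w(z):=z_0$ is continuous in $z$. Call $z$ *admissible* if
$$w(z)\in\mathcal W\qquad\text{and}\qquad\eta\operatorname{Im}w(z)\ge2\omega.$$
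An admissible point has $\eta\ge\omega/3\ge1/n$.

*Bounds at admissible points.* Let $z$ be admissible and $w=w(z)$. Let $z_t'$ be the characteristic from a net point $w'$ within $n^{-10}$ of $w$. The resolvent and Ward identities give
$$|g_t(z_t)-g_t(z_t')|\le\frac{|z_t-z_t'|}2\Big(\frac{\operatorname{Im}g_t(z_t)}{\eta_t}+\frac{\operatorname{Im}g_t(z_t')}{\eta_t'}\Big)=-\frac{|z_t-z_t'|}2\,\frac d{dt}\log(\eta_t\eta_t').$$
By Grönwall's inequality, $|z_t-z_t'|\le6n^{-10}(\eta_t\eta_t')^{-1/2}$. This is at most $Cn^{-9}$ as long as $\eta_t'\ge\eta_t/2$, and hence for all $t\le1$. In particular, $T=1$ for $w'$.

Now $\|G(z)y-G(z_1')y\|\le Cn^{-8}\|G(z_1')y\|$. So (5) at time $1$ gives, as in (6),
$$\|G(z)y\|_\infty\le C,\qquad\eta\|G(z)y\|^2\le C\operatorname{Im}w.\tag{12}$$
Moreover, (5) gives $|g_t(z_t')+1/w'|\le6\varepsilon_0+2r/(n\kappa)\le3\kappa/4$, provided that $c_0\le\kappa^2/4$. Integrating (3), we obtain
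$$|z-w-1/w|\le\kappa.\tag{13}$$

*The starting point stays inside $\mathcal W$.* Suppose in addition that $|x|\le2+\delta^2/4$ and $\eta\le1$. Then (13) implies $1/5<|w|<5$. If $|w-s|=\kappa$ for some eigenvalue $s$ of $L$, then $|s|\ge1/6$ and $|z-s-1/s|\le32\kappa$. But (B2) gives $|s+1/s|\ge2+\delta^2/2$, which is impossible since $32\kappa<\delta^2/4$. So all the inequalities defining $\mathcal W$ are strict at $w$.

*Conclusion.* The point $x+\mathrm i$ is admissible with strict inequalities, since there $\operatorname{Im}w\ge1$ and $|w|\le4$. Let $[\eta_x,1]$ be the maximal interval of admissible heights ending at $1$. By continuity and the preceding paragraph,
$$\eta_x\operatorname{Im}w(x+\mathrm i\eta_x)=2\omega.$$
Thus (12) proves the first bound in (10), and the second at $\eta=\eta_x$. The second extends to smaller $\eta$ because $\eta^2\|G(x+\mathrm i\eta)y\|^2$ is nondecreasing in $\eta$. Taking $x=\lambda_\alpha$ gives (11). ∎

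For sub-Gaussian noise, $\omega\asymp\log n/n$, so (11) is already optimal for single eigenvectors. For sparse noise, and for blocks of eigenvectors, we need an entrywise estimate.

Let $\psi\in(0,\delta^2/4)$ be a small constant. The constants $C$ below do not depend on $\psi$. Decrease $c_0$ so that $b\log n\le\psi$. By Lemma B.3(a), we may assume $\|H\|\le2+\psi/2$. Put
$$\eta_*=\psi^{-2}\Big(\frac{\log n}n+\nu^2\omega\Big),\qquad\mathcal D=\{x+\mathrm i\eta:\ |x|\le2+\psi,\ \eta_*\le\eta\le1\}.$$
Let $m(z)$ be the Stieltjes transform of the semicircle law. It satisfies $m+1/m=-z$ and is $\frac12$-Hölder continuous. On $\mathcal D$ we have $1/4\le|m|\le1$.

Fix an index $i$. Let $B^{(i)}$ be $B$ with row and column $i$ removed, and let $R$ be its resolvent, padded with zeros to size $n\times n$. Let $h$ be as in Lemma B.3. It is independent of $R$. The Schur complement formulas read
$$R=G-\frac{Ge_ie_i^\top G}{G_{ii}},\qquad Ge_i=G_{ii}(e_i-Rh-RLe_i).\tag{14}$$
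Expanding $G(B-z)e_i=e_i$ gives
$$e_i-GLe_i=(H_{ii}-z)Ge_i+Gh.\tag{15}$$
By (14), $Gh-Rh$ is a multiple of $Ge_i$. Hence so is $e_i-GLe_i-Rh$. Comparing $i$th coordinates, whenever $(GL)_{ii}\ne1$ we get
$$Ge_i=\zeta_i\,(e_i-GLe_i-Rh),\qquad\zeta_i=\frac{G_{ii}}{1-(GL)_{ii}}.\tag{16}$$

**Lemma C.3.** *If $\psi$ is small enough and $\nu\le\psi$, then with high probability, throughout $\mathcal D$,*
$$\|G-mI\|_{\max}\le C\sqrt\psi,\qquad\|GL\|_{\max}\le C\psi,\qquad\max_i\eta\|GLe_i\|^2\le C.$$

*Proof.* The last bound follows from (10), because $\eta\|GLe_i\|^2\le C\nu^2(1+\omega/\eta)$.

Take a rectangular grid of mesh $n^{-3}$ in $\mathcal D$ that includes the height $1$. For every grid point and every $i$, condition on $B^{(i)}$. Apply Lemma B.3(b) to $R$, to each row of $R$ and to $(RLe_i)^\top$, and apply Lemma B.3(c) to $R$. With high probability all these inequalities hold together. The rest of the proof is deterministic.

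Let $z$ be a grid point, and suppose that
$$\|G\|_{\max}\le2,\qquad\min_i|G_{ii}|\ge1/200\tag{17}$$
on the vertical segment from $z$ to $x+\mathrm i$. We prove the first two bounds at $z$.

*The signal term.* If $\eta\ge\eta_x$, then (10) gives $|(GL)_{ji}|\le C\nu$. Otherwise, integrate the derivative $(G^2L)_{ji}$ down from height $\eta_x$. At height $s$ its modulus is at most $\|Ge_j\|\,\|GLe_i\|\le C\nu\sqrt\omega\,s^{-3/2}$. In both cases,
$$\|GL\|_{\max}\le C\nu\big(1+\sqrt{\omega/\eta}\big)\le C\psi.\tag{18}$$

*The noise terms.* By (14), (17) and the Ward identity, $\|R\|_{\max}\le C$ and $\|R\|_{2,\infty}\le C\eta^{-1/2}$. Also $\|R\|\le1/\eta$ and $|n^{-1}\operatorname{Tr}R-g|\le1/(n\eta)$. Both $\sqrt{\log n/(n\eta)}$ and $b\log n$ are at most $\psi$, so the concentration inequalities give
$$\|Rh\|_\infty\le C\psi,\qquad\|Rh\|\le C\eta^{-1/2},\qquad|h^\top Rh-g|\le C\psi.$$
The second identity in (14) now shows that $\|RLe_i\|_\infty\le C$ and $\|RLe_i\|\le C\eta^{-1/2}$. The remaining concentration inequality therefore gives $|h^\top RLe_i|\le C\psi$. Using (14) again,
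$$(Gh)_i=-G_{ii}\big(g+O(\psi)\big).$$
The $i$th coordinate of (15), and the other coordinates of (16), become
$$G_{ii}(z+g)=-1+O(\psi),\qquad|G_{ji}|\le C\psi\quad(j\ne i).\tag{19}$$

*Stability.* Averaging (19) over $i$ gives $(g-m)(g-1/m)=O(\psi)$. So $g$ lies within $C\sqrt\psi$ of $m$ or of $1/m$.

Consider the second case. Since $\operatorname{Im}g>0$ and $\operatorname{Im}(1/m)=-\eta-\operatorname{Im}m$, we have $\eta+\operatorname{Im}m\le C\sqrt\psi$. The difference $d=m-1/m$ then has $|\operatorname{Im}d|\le C\sqrt\psi$. It also satisfies $\operatorname{Re}(d^2)=\operatorname{Re}(z^2-4)\le C\psi$. Hence $|d|\le C\sqrt\psi$.

In either case $|g-m|\le C\sqrt\psi$, and (19) yields $\|G-mI\|_{\max}\le C\sqrt\psi$ at $z$.

*Induction.* At height $1$ we have $\|G\|\le1$ and $|(GL)_{ii}|\le C\nu\le1/2$. Thus
$$\tfrac12\le|e_i^\top G(H-z)e_i|\le6\|Ge_i\|,$$
so $\operatorname{Im}G_{ii}\ge1/144$ and (17) holds. The entries of $G$ and the function $m$ are $n^2$-Lipschitz on $\mathcal D$. For small $\psi$, the conclusion at one grid point therefore implies (17) down to the next. Induction gives the first bound on the grid, and hence on all of $\mathcal D$. Then (17), and with it (18), holds throughout $\mathcal D$. ∎

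### C.2 Proof of Delocalization

**Proof of Theorem 3.1.** For $\alpha\in\mathcal N$ we have $|\lambda_\alpha|\le\|H\|\le2+\psi/2$, so (11) applies. Note also that $n\nu^2\omega\le C\theta$.

Let $\mathcal I\subset\mathcal N$ be a nonempty set of consecutive indices, and put
$$\Pi=\hat U_{\mathcal I}\hat U_{\mathcal I}^\top,\qquad Y=\|\hat U_{\mathcal I}\|_{2,\infty}=\max_j\|\Pi e_j\|.$$
If $\nu>\psi$, then (11) gives
$$Y^2\le C|\mathcal I|\omega\le C\psi^{-2}\theta|\mathcal I|/n,$$
which suffices. Assume from now on that $\nu\le\psi$, and work on the event of Lemma C.3. Set $\eta=2\eta_*$, which tends to zero.

*Step 1: a spectral filter.* Choose $a_-<a_+$ in $\eta\mathbb Z$ such that
$$a_-\le\min_{\alpha\in\mathcal I}\lambda_\alpha\le a_-+\eta,\qquad a_+-\eta\le\max_{\alpha\in\mathcal I}\lambda_\alpha\le a_+,$$
and let $J=[a_-,a_+]$. For a vector-valued function $\Phi$ of $z$, and for real $\lambda$, define
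$$\|\Phi\|_J^2=\frac{2\eta^3}\pi\int_J\|\Phi(x+\mathrm i\eta)\|^2\,dx,\qquad f(\lambda)=\frac{2\eta^3}\pi\int_J\frac{dx}{((\lambda-x)^2+\eta^2)^2}.$$
The function $f$ is the convolution of $\mathbf 1_J$ with a symmetric unimodal probability density. It is therefore unimodal, with values in $[0,1]$. For real vectors $y$, we have $\|G^2y\|_J^2=y^\top f(B)y$.

An eigenvalue that lies in $J$ but has index outside $\mathcal I$ is within $\eta$ of an endpoint. Together with the decay of the density, this gives
$$|f(\lambda_\alpha)-\mathbf 1\{\alpha\in\mathcal I\}|\le C\sum_\pm\frac{\eta^2}{(\lambda_\alpha-a_\pm)^2+\eta^2}\qquad(1\le\alpha\le n).$$
For $y=e_j$ or $y=Le_j$, Lemma C.3 therefore yields
$$\Big|\,\|G^2y\|_J^2-\|\Pi y\|^2\Big|\le C\eta^2\sum_\pm\|G(a_\pm+\mathrm i\eta)y\|^2\le C\eta.\tag{20}$$
In particular, using (11) for the second bound,
$$\operatorname{Tr}f(B)\le|\mathcal I|+Cn\eta,\qquad\|G^2Le_i\|_J^2\le C|\mathcal I|\nu^2\omega+C\eta.\tag{21}$$

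*Step 2: an integral estimate.* We claim that
$$\int_J\big(\operatorname{Im}G_{ii}(x+\mathrm i\eta)\big)^{3/2}dx\le C(Y^2+\eta).\tag{22}$$
Split the spectral sum for $\operatorname{Im}G_{ii}$ as $p_1+p_2$, according to whether $\alpha\in\mathcal I$ or not. Then $p_1\le2$ and $\int p_1\le\pi Y^2$, so $p_1$ contributes at most $CY^2$.

For $x\in J$, let $s=\min\{1,\ \eta+\operatorname{dist}(x,\{a_-,a_+\})\}$. If $\alpha\notin\mathcal I$, then $s\le|\lambda_\alpha-x|+2\eta$. Hence
$$p_2(x)\le\frac{C\eta}s\operatorname{Im}G_{ii}(x+\mathrm is)\le\frac{C\eta}s.$$
Since $\int_J(\eta/s)^{3/2}dx\le C\eta$, this proves (22).

*Step 3: differentiating the leave-one-out identity.* Differentiate (16) in $z$ to obtain
$$G^2e_i=\frac{\zeta_i'}{\zeta_i}\,Ge_i-\zeta_i\,\big(G^2Le_i+R^2h\big).\tag{23}$$
For $x\in J$, the disc of radius $\eta/2$ about $x+\mathrm i\eta$ lies in $\mathcal D$. On that disc, $\zeta_i=m+O(\sqrt\psi)$. So $c\le|\zeta_i|\le1+C\sqrt\psi$, and Cauchy's estimate gives $\eta|\zeta_i'|\le C\sqrt\psi$ at the center.

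Differentiating the definition of $\zeta_i$ gives a second bound:
$$\eta|\zeta_i'|\le C\eta\|Ge_i\|\big(\|Ge_i\|+\|GLe_i\|\big)\le C\sqrt{\operatorname{Im}G_{ii}}.$$
Multiply the two bounds and apply (22). This yields
$$\Big\|\frac{\zeta_i'}{\zeta_i}Ge_i\Big\|_J^2\le C\int_J\eta^2|\zeta_i'|^2\operatorname{Im}G_{ii}\,dx\le C\sqrt\psi\,(Y^2+\eta).\tag{24}$$

*Step 4: the main term.* We have $\|R^2h\|_J=\|Qh\|$, where $Q$ is $f(B^{(i)})^{1/2}$ padded with zeros. Clearly $\|Q\|\le1$. Cauchy interlacing, the unimodality of $f$ and (21) give
$$\|Q\|_F^2\le\operatorname{Tr}f(B)+2\le|\mathcal I|+Cn\eta.$$

To bound the columns of $Q$, fix $j\ne i$ and write $Re_j=Ge_j-\chi Ge_i$ with $\chi=G_{ij}/G_{ii}$. Then
$$R^2e_j=G^2e_j-\chi G^2e_i-\chi'Ge_i.$$
Here $|\chi|\le C$ and, as in Step 3, $\eta|\chi'|\le C\sqrt{\operatorname{Im}G_{ii}}$. By (20), (22) and $\operatorname{Im}G_{ii}\le2$,
$$\|Qe_j\|=\|R^2e_j\|_J\le C(Y+\sqrt\eta).$$

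For each deterministic interval $J$, the matrix $Q$ is independent of $h$. Only $O(n^2)$ intervals have endpoints in $\eta\mathbb Z\cap[-3,3]$. So with high probability, Lemma B.3(b) with $a=\sqrt\psi$ holds for all of them and all $i$ at once. Since $b\log n\le\psi$ and $\log n\le n\eta$, it gives
$$\|R^2h\|_J\le(1+\sqrt\psi)\sqrt{|\mathcal I|/n}+C\sqrt\eta+C\sqrt\psi\,Y.\tag{25}$$

*Step 5: conclusion.* Take the norm $\|\cdot\|_J$ in (23). Insert (20), (21), (24) and (25), and maximize over $i$. We obtain
$$Y\le C\psi^{1/4}Y+(1+C\sqrt\psi)\sqrt{|\mathcal I|/n}+C\sqrt{|\mathcal I|\nu^2\omega}+C\sqrt\eta.$$

Choose $\psi$ small in terms of $\varepsilon,\delta,D$, and from here on let $C$ depend on $\varepsilon$ as well. Absorbing the first term and squaring gives
$$nY^2\le(1+\varepsilon)|\mathcal I|+C\theta|\mathcal I|+Cn\eta.$$
Finally, $n\eta\le C(\log n+\theta)$ and $|\mathcal I|\ge1$, which proves (1). None of the events used depends on $\mathcal I$, so the bound holds for all $\mathcal I$ simultaneously. The total failure probability is at most $\pi_n+O(n^{-D-1})$. Taking $|\mathcal I|=1$ and using $\nu\le1$ gives (2). ∎
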